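# Polyhedrality and Convergence of Proximal Algorithms for Directional Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm in $\mathbb R^n$ when every step must belong to a closed convex cone $K$ of directions. For semialgebraic $K$, we prove that all bounded sequences generated for lower semicontinuous semialgebraic or real analytic objectives converge if and only if $K$ is pointed or polyhedral. Sufficiency covers multiobjective problems and rests on a directional Łojasiewicz inequality. For every other semialgebraic cone we construct a nonnegative polynomial for which the algorithm and the associated gradient flow, started in a suitable open set, stay bounded and do not converge. We also determine the cones that guarantee convergence of bounded sequences for convex objectives and for everywhere defined maximal monotone operators.

2020 *Mathematics Subject Classification.* 90C29, 90C26, 65K10, 47H05, 14P10.

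*Key words and phrases.* directional minimality, proximal point algorithm, Łojasiewicz inequality, polyhedral cone, multiobjective optimization.

## 1. Introduction

The subject of this paper is the convergence of classical algorithms whose steps are restricted to a prescribed set $L$ of directions. Directional Pareto minima were introduced in [9], and their approximate version was studied by Chelmuş [8]. The latter paper closes by asking how the directional framework affects the convergence of proximal type algorithms and of algorithms for generalized equations. We answer this question for the proximal point algorithm in finite dimensions, when $K=\operatorname{cone}L$ is convex.

Without restrictions on the directions, bounded proximal sequences converge in three classical settings: for maximal monotone operators [18], for convex vector objectives [7], and for semialgebraic or analytic scalar objectives [3, 4]. The third result descends from Łojasiewicz's theorem on gradient trajectories [16] (see also [1, 15]) and underlies much of the convergence theory of nonconvex optimization. Nonconvex multiobjective proximal methods are considered in [5], and counterexamples to the convergence of other methods, obtained by smooth interpolation, are given in [6]. Evolutions whose velocity is confined to a cone model irreversible processes (see [2]). In [10] the name "directional proximal point method" has a different meaning: one search direction is selected at each step.

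We show that the three settings behave differently once a cone is imposed. All bounded sequences converge, for all data in the class, precisely in the following cases:

- for lower semicontinuous convex objectives, for every $K$;
- for lower semicontinuous semialgebraic or real analytic objectives and semialgebraic $K$, when $K$ is pointed or polyhedral;
- for everywhere defined maximal monotone operators, when $K$ is pointed, a subspace, or a half-space of a subspace.

The second statement is our main result (Theorem 4.5). It shows that Łojasiewicz's theorem survives any finite number of linear irreversibility constraints. It also shows that the theorem fails for a polynomial of four variables when one variable is free and the other three move in a second-order cone.

The paper is organized as follows. Section 2 introduces the algorithm and settles the convex and monotone cases. In Section 3 we treat polyhedral cones. The usual Łojasiewicz inequality does not control the algorithm, because directional critical points may fill an open set, and we replace it by an inequality on the set from which a given point can be reached. Section 4 contains the polynomial counterexample, the main result and an example. Some open questions are collected at the end.

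Throughout, $X=\mathbb R^n$ has the Euclidean norm, $B(x,\varepsilon)$ is the open ball and $S_X$ is the unit sphere. The set $L\subset S_X$ is nonempty and closed, and $K=\operatorname{cone}L$ is convex. We write $K^+$ for its positive dual cone and $\Pi_K$ for the metric projection. Recall that

$$d=\Pi_K(v)\iff d\in K,\quad d-v\in K^+,\quad \langle d-v,d\rangle=0,\tag{1.1}$$

and that $\|\Pi_K(v)\|=\max\{\langle v,w\rangle\mid w\in K,\ \|w\|\le1\}$. We put

$$V:=K\cap(-K),\qquad P:=K\cap V^\perp,\qquad Z:=\operatorname{span}P.$$

Then $K=V+P$ and $\Pi_K=\Pi_V+\Pi_P$, and $K$ is pointed when $V=\{0\}$. Since $P$ is pointed, we can fix $e^*\in Z$ such that $\langle e^*,p\rangle\ge\|p\|$ for all $p\in P$. For a sequence $(x_k)$ we write $d_k:=x_{k+1}-x_k$. The sequence has finite length if $\sum\|d_k\|<\infty$.

## 2. Directional proximal sequences for convex problems and generalized equations

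Let $f_1,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. We minimize $F=(f_1,\dots,f_m)$ with respect to the ordering cone $\mathbb R^m_+$. Constraints are included in $\operatorname{dom}F$, the set where all the $f_i$ are finite.

Put $\mathbf 1=(1,\dots,1)$. In the terminology of [8], $\bar x\in\operatorname{dom}F$ is an $(\varepsilon,\delta,\mathbf 1)$-approximate Pareto directional minimum if no $x\in B(\bar x,\varepsilon)\cap(\bar x+K)$ satisfies $f_i(x)\le f_i(\bar x)-\delta$ for all $i$. It is a weak Pareto directional minimum if no $x\in\bar x+K$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$.

**Definition 2.1.** Let $\lambda>0$. A sequence $(x_k)\subset\operatorname{dom}F$ is a *directional proximal sequence* if

$$x_{k+1}\in\operatorname*{argmin}_{x\in x_k+K}\Big\{\phi_k(x)+\frac1{2\lambda}\|x-x_k\|^2\Big\},\qquad \phi_k(x):=\max_i\big(f_i(x)-f_i(x_k)\big).\tag{2.1}$$

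The *directional slope* of $F$ at $x\in\operatorname{dom}F$ is

$$s_F(x):=\limsup_{v\to0,\ v\in K\setminus\{0\}}\frac{\big[\min_i\big(f_i(x)-f_i(x+v)\big)\big]_+}{\|v\|}.$$

Thus the distance in the usual proximal step is replaced by the directional minimal time function of [11]. The maximum in (2.1) is the customary scalarization of multiobjective descent (compare [12]).

If $F=f$ is a scalar $C^1$ function, then $s_f(x)=\|\Pi_K(-\nabla f(x))\|$. In this case we also consider the explicit method and the flow

$$x_{k+1}=x_k+\lambda\Pi_K(-\nabla f(x_k)),\tag{2.2}$$

$$\dot x(t)=\Pi_K(-\nabla f(x(t))),\qquad t\ge0.\tag{2.3}$$

We shall repeatedly use the following consequence of the closedness and convexity of $K$. If $d_k\in K$ for all $k$, then

$$\bar x\in x_k+K\quad\text{for every }k\text{ and every cluster point }\bar x.\tag{2.4}$$

**Proposition 2.2.** *Let $(x_k)$ be a directional proximal sequence.*

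(i) *One has $f_i(x_{k+1})+\frac1{2\lambda}\|d_k\|^2\le f_i(x_k)$ for all $i$, and $s_F(x_{k+1})\le\|d_k\|/\lambda$.*

(ii) *If $x_k\to\bar x$, then $\bar x$ is an $(\varepsilon,\varepsilon^2/(2\lambda),\mathbf 1)$-approximate Pareto directional minimum for every $\varepsilon>0$.*

(iii) *If $(x_k)$ is bounded and $K$ is pointed, then $(x_k)$ has finite length.*

(iv) *If $(x_k)$ is bounded and the $f_i$ are convex, then $(x_k)$ converges to a weak Pareto directional minimum.*

*Proof.* (i) For the first inequality, compare $x_{k+1}$ with $x_k$ in (2.1). Comparison with $x_{k+1}+v$, where $v\in K$, gives the second:

$$\min_i\big(f_i(x_{k+1})-f_i(x_{k+1}+v)\big)\le\phi_k(x_{k+1})-\phi_k(x_{k+1}+v)\le\frac{2\langle d_k,v\rangle+\|v\|^2}{2\lambda}.$$

(ii) Each $f_i(x_k)$ decreases to a limit not smaller than $f_i(\bar x)$. Hence $\phi_k(x_{k+1})\to0$ and $\phi_k\le\phi:=\max_i(f_i-f_i(\bar x))$. By (2.4), every $x\in\bar x+K$ is feasible in (2.1). Passing to the limit, we obtain

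$$\phi(x)+\frac1{2\lambda}\|x-\bar x\|^2\ge0\qquad(x\in\bar x+K),\tag{2.5}$$

which proves the assertion.

(iii) Sum the inequalities $\|d_k\|\le\langle e^*,d_k\rangle$.

(iv) We use the Fejér argument of [7, 18]. Let $\bar x$ be a cluster point. By (2.4) and the strong convexity of the problem in (2.1),

$$2\lambda\phi_k(x_{k+1})+\|x_{k+1}-\bar x\|^2\le2\lambda\phi_k(\bar x)+\|x_k-\bar x\|^2.$$

Lower semicontinuity gives $\phi_k(\bar x)\le\phi_k(x_{k+1})$. Thus $\|x_k-\bar x\|$ is nonincreasing, and $x_k\to\bar x$. Since $\phi$ is convex and $\phi(\bar x)=0$, (2.5) implies $\phi\ge0$ on $\bar x+K$. □

We now pass to generalized equations. Let $T:X\rightrightarrows X$ be maximal monotone with nonempty values. Then $T$ is locally bounded and has closed graph. The proximal algorithm for the directional problem $T(x)\cap K^+\ne\emptyset$ is

$$d_k=\lambda\Pi_K(-v_{k+1}),\qquad v_{k+1}\in T(x_{k+1}).\tag{2.6}$$

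It is well defined, being a resolvent step for the sum of $T$ and the normal cone operator of $x_k+K$.

**Theorem 2.3.** *Fix $\lambda>0$. Every cluster point $\bar x$ of a bounded sequence (2.6) satisfies $T(\bar x)\cap K^+\neq\emptyset$. All bounded sequences (2.6) converge, for every maximal monotone $T$ with nonempty values, if and only if $V=\{0\}$ or $\dim Z\le1$. In all other cases convergence fails for an affine operator.*

*Proof.* Replacing $T$ by $\lambda T$, we assume that $\lambda=1$. By (1.1), $n_{k+1}:=v_{k+1}+d_k$ belongs to $K^+$ and is orthogonal to $d_k$. Hence

$$0\le\langle v_{k+1}-v_k,d_k\rangle\le\langle d_{k-1},d_k\rangle-\|d_k\|^2,$$

which gives

$$\|d_k\|^2+\|d_k-d_{k-1}\|^2\le\|d_{k-1}\|^2.\tag{2.7}$$

Thus $d_k-d_{k-1}\to0$, so $ld_k=x_{k+l}-x_k+o(1)$ for each fixed $l$. If $(x_k)$ is bounded, it follows that $d_k\to0$. Every cluster point $(\bar x,\bar v)$ of the bounded sequence $(x_k,v_k)$ therefore satisfies $\bar v\in T(\bar x)\cap K^+$.

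If $V=\{0\}$, convergence follows as in Proposition 2.2(iii). Suppose that $K=V+\mathbb R_+e$, where $e\in V^\perp$ is zero or a unit vector. Put $p_k=\langle x_k,e\rangle$ and $\mu_k=\langle n_k,e\rangle\ge0$. Then $p_k$ increases to some $\bar p$, and $\mu_k=0$ whenever $p_k>p_{k-1}$. For any cluster point $(\bar x,\bar v)$, monotonicity gives

$$\langle d_k,x_{k+1}-\bar x\rangle\le\big(\mu_{k+1}-\langle\bar v,e\rangle\big)(p_{k+1}-\bar p).$$

If $(p_k)$ is eventually constant, the right-hand side is eventually zero. Otherwise we choose the cluster point along indices with $\mu_k=0$, and the right-hand side is nonpositive. In both cases $\|x_k-\bar x\|$ is eventually nonincreasing, so $x_k\to\bar x$.

Suppose now that $V$ contains a unit vector $e_0$ and that $\dim Z\ge2$. Choose $b\in Z$ such that $\langle b,\cdot\rangle$ takes both signs on $P$, and put

$$T(x):=e^*+\langle e_0,x\rangle b-\langle b,x\rangle e_0.$$

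The linear part is skew, so $T$ is maximal monotone. Define $\pi(u):=\Pi_P(-e^*-ub)$ and $\Phi(u):=\frac12\|\pi(u)\|^2$ for $u\in\mathbb R$. The function $\Phi$ is convex, $\Phi'=-\langle b,\pi\rangle$, and its zero set is a compact interval $I=[u_-,u_+]$ with $u_-<0<u_+$.

Both $\|\pi(u)\|$ and $|\Phi'(u)|$ lie between positive multiples of $d(u,I)$. The upper bounds are clear. For the lower bounds when $u>u_+$, take a unit vector $p\in P$ with $\langle e^*+u_+b,p\rangle=0$. Then $\langle b,p\rangle<0$, and

$$\|\pi(u)\|\ge|\langle b,p\rangle|(u-u_+),\qquad \Phi'(u)\ge\Phi(u)/(u-u_+).$$

The case $u<u_-$ is symmetric.

With $u_k=\langle e_0,x_k\rangle$ and $\nu_k=\langle b,x_k\rangle$, the algorithm gives

$$d_{k-1}=\nu_ke_0+\pi(u_k),\qquad u_k=u_{k-1}+\nu_k,\qquad \nu_k=\nu_{k-1}-\Phi'(u_k).$$

Start with $u_0=0$ and $\nu_0>0$. While $u_k\le u_+$, the velocity $\nu_k$ does not decrease, so $u_k$ passes $u_+$. It cannot stay above $u_+$ forever: there $\nu_k$ decreases, so it would have to stay nonnegative, and then $\Phi'(u_k)$ would be bounded away from zero, which is absurd. Hence $u_k$ returns with negative velocity and, by symmetry, passes $u_-$. This repeats indefinitely, so $(x_k)$ does not converge.

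It remains to prove boundedness. Put $\delta_k=d(u_k,I)$ and $a_k=\|d_{k-1}\|$. By (2.7), $a_k^2+c\delta_k^2\le a_{k-1}^2$ for some $c>0$. In particular, $(u_k)$ is bounded. Suppose that $k\ge3$ and $u_k>u_+$. If $\nu_k\le0$, then $|\nu_k|\le\delta_{k-1}$. If $\nu_k>0$, then

$$\nu_k=u_{k+1}-u_k+\Phi'(u_{k+1})\le C\delta_{k+1}.$$

The case $u_k<u_-$ is symmetric. Thus $a_{k+1}\le a_k\le C'(\delta_{k-1}+\delta_k+\delta_{k+1})$ whenever $u_k\notin I$. For these indices we obtain $a_{k+1}\le\kappa a_{k-2}$ with a fixed $\kappa<1$, and hence

$$\|\pi(u_k)\|\le a_{k-2}\le(a_{k-2}-a_{k+1})/(1-\kappa).$$

Since $\pi=0$ on $I$, the series $\sum\|\pi(u_k)\|$ converges, and $(x_k)$ is bounded. □

## 3. A directional Łojasiewicz inequality for polyhedral cones

We call a function *tame* if its graph over every closed ball is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Semialgebraic functions and real analytic functions on $X$ are tame. We use the following facts from [19].

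- The structure $\mathbb R_{\rm an,exp}$, which also contains the logarithm, is o-minimal.
- In an o-minimal structure, every point in the closure of a definable set is the limit of a definable curve in that set.
- In an o-minimal structure, a definable function of one variable is piecewise $C^2$ and monotone, with finitely many pieces.
- A positive function on $(0,\varepsilon)$ that is definable in $\mathbb R_{\rm an}$ is asymptotic at $0$ to $ct^\alpha$, with $c>0$ and $\alpha\in\mathbb Q$.

Estimating a slope along a definable curve is a classical method (see [13, 15, 17]). In the present setting the curve must be made to move in $K$, and it must therefore end exactly at the reference point. We arrange this by working first with a logarithmic threshold.

**Theorem 3.1.** *Let $K$ be polyhedral, let $f_1,\dots,f_m$ be tame, and let $\bar x\in X$ and $\bar y\in\mathbb R^m$. Put $\ell(x):=\min_i(f_i(x)-\bar y_i)$. There exist $\varepsilon,\vartheta\in(0,1)$ such that*

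$$s_F(x)\ge\ell(x)^\vartheta$$

*on the set*

$$\Omega_\varepsilon:=\{x\in B(\bar x,\varepsilon)\cap(\bar x-K)\mid 0<f_i(x)-\bar y_i<\varepsilon\text{ for all }i\}.$$

*Proof.* We first show that $s_F>\ell\log(1/\ell)$ on $\Omega_\varepsilon$ for some $\varepsilon$. Suppose not. Apply curve selection in $\mathbb R_{\rm an,exp}$ to the point $(\bar x,\bar y)$ and the graph of $F$ over the set where this inequality fails. After reparametrization, we obtain a definable $C^1$ curve $x:(0,t_0)\to\bar x-K$ such that

$$\ell(x(t))=t,\qquad s_F(x(t))\le t\log(1/t),\qquad \lim_{t\downarrow0}\big(x(t),F(x(t))\big)=(\bar x,\bar y).$$

Write $K=\{v\mid\langle a_j,v\rangle\ge0,\ j=1,\dots,l\}$. The functions

$$\langle a_j,\bar x-x(t)\rangle\qquad\text{and}\qquad f_i(x(t))-\bar y_i-t$$

are definable and nonnegative, and they tend to $0$ with $t$. There are finitely many of them, so after decreasing $t_0$ they are all nondecreasing. For $0<t'<t<t_0$ this means that

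$$x(t')-x(t)\in K,\qquad f_i(x(t))-f_i(x(t'))\ge t-t'\quad\text{for all }i.$$

Letting $t'\uparrow t$, we get $s_F(x(t))\ge1/\|\dot x(t)\|$. Therefore $\|\dot x(t)\|\ge1/(t\log(1/t))$, and the curve has infinite length near $0$. This is impossible, since its coordinates are bounded and monotone near $0$.

Now consider

$$\mu(t):=\min\big\{1,\ \inf\{s_F(x)\mid x\in\Omega_\varepsilon,\ \ell(x)=t\}\big\}.$$

This function is definable in $\mathbb R_{\rm an}$ and satisfies $\mu(t)\ge t\log(1/t)$. Hence $\mu(t)\sim ct^\alpha$ with $0\le\alpha<1$. It suffices to take $\vartheta\in(\alpha,1)$ and decrease $\varepsilon$. □

**Theorem 3.2.** *Let $K$ be polyhedral and let $f_1,\dots,f_m$ be lower semicontinuous and tame. Let $(x_k)\subset\operatorname{dom}F$ be bounded, and suppose that for some $a,b>0$ and all $i,k$,*

$$d_k\in K,\qquad f_i(x_{k+1})+a\|d_k\|^2\le f_i(x_k),\qquad s_F(x_{k+1})\le b\|d_k\|.\tag{3.1}$$

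*Then $(x_k)$ has finite length, and its limit $\bar x$ satisfies $\|x_k-\bar x\|=O(k^{-\nu})$ for some $\nu>0$. This applies, in particular, to every bounded directional proximal sequence.*

*Likewise, if $K$ is polyhedral and $f$ is a tame $C^1$ function, every bounded solution of (2.3) has finite length.*

*Proof.* By lower semicontinuity and boundedness, $F(x_k)$ decreases to some $\bar y\in\mathbb R^m$. We may assume that the sequence is not eventually constant. Then $\ell_k:=\min_i(f_i(x_k)-\bar y_i)$ is positive and $\ell_k-\ell_{k+1}\ge a\|d_k\|^2$.

By (2.4), the whole sequence lies in $\bar x-K$ for every cluster point $\bar x$. Cover the set of cluster points by finitely many of the balls given by Theorem 3.1, and let $\vartheta$ be the largest of the corresponding exponents. For all large $k$,

$$0<\ell_k^\vartheta\le s_F(x_k)\le b\|d_{k-1}\|.$$

From here we follow [3, 4]. By concavity,

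$$\ell_k^{1-\vartheta}-\ell_{k+1}^{1-\vartheta}\ge\frac{(1-\vartheta)a}{b}\,\frac{\|d_k\|^2}{\|d_{k-1}\|}\ge\frac{(1-\vartheta)a}{b}\big(2\|d_k\|-\|d_{k-1}\|\big).$$

Summation gives

$$\sum_{j\ge k}\|d_j\|\le\|d_{k-1}\|+C\ell_k^{1-\vartheta}\le(\ell_{k-1}/a)^{1/2}+C\ell_k^{1-\vartheta}.$$

Summing also $\ell_k-\ell_{k+1}\ge ab^{-2}\ell_{k+1}^{2\vartheta}$, we find $\ell_k=O(k^{-1/(2\vartheta)})$. This proves the assertions about sequences.

For the flow, $\frac{d}{dt}f(x(t))=-\|\dot x(t)\|^2$ and $s_f(x(t))=\|\dot x(t)\|$. Put $\ell(t)=f(x(t))-\lim_{t'\to\infty}f(x(t'))$. Unless the solution is eventually constant, the same covering argument gives $-\frac d{dt}\ell^{1-\vartheta}\ge(1-\vartheta)\|\dot x\|$ for large $t$, and we integrate. □

*Remark 3.3.* A sequence (2.2) satisfies (3.1) if $\nabla f$ is $\Lambda$-Lipschitz on its convex hull and $\lambda\Lambda<2$. One takes $a=1/\lambda-\Lambda/2$ and $b=1/\lambda+\Lambda$.

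## 4. Nonpolyhedral cones and the convergence criterion

Up to and including Theorem 4.4, we suppose that $K$ is definable in some o-minimal structure and is neither pointed nor polyhedral. Then $P$ is not polyhedral, and we fix a unit vector $e_0\in V$.

The idea of the construction is the following. Inside $P$ there are curves ending at the origin whose tangents lie outside $P$, so the algorithm cannot follow them. We make the $Z$-component of the iterates spiral towards the origin, crossing such curves at each turn. There it can be stopped by two barriers, one of which opens only when the free coordinate is positive, and the other only when it is negative. Three lemmas prepare the proof.

**Lemma 4.1.** *There is an orthogonal decomposition $Z=\mathbb Re_1\oplus\mathbb Re_2\oplus\mathbb Re_3\oplus W$, with $e_1\in P$ and $\|e_1\|=1$, that has the following properties. Write $(a,y,b,w)$ for $ae_1+ye_2+be_3+w$, and put*

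$$\Delta_r(a,y,b,w):=(ra,r^2y,r^3b,r^4w).$$

(i) *If $C$ is a compact subset of $\{a>0,\ ab>y^2\}$, then $\Delta_rC\subset P$ for all small $r>0$.*

(ii) *If $0<r_j\to0$, $\xi_j\to(a,y,b,w)$ and $\Delta_{r_j}\xi_j\in P$, then $b-2py+p^2a\ge0$ for all $p\in\mathbb R$.*

*Proof.* A theorem of Klee [14] states that a compact convex body of dimension at least two is a polytope if all its two-dimensional sections through a fixed interior point are polygons. Apply it to a compact base of $P$. We obtain a three-dimensional subspace $H\subset Z$, containing a relative interior point $e$ of $P$, such that the base of $P\cap H$ is not a polygon.

The boundary of this base is definable, so it consists of finitely many points and $C^2$ arcs. One of the arcs has a point of nonzero curvature. Let $e_1$ be the unit vector on the corresponding ray, let $e_2\perp e_1$ be tangent to $P\cap H$ there, and let $e_3$ be an inner normal in $H$. After rescaling $e_3$, the cone $P\cap H$ is described in a conic neighborhood of $e_1$ by

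$$b\ge a\varphi(y/a),\qquad \varphi\in C^2,\quad \varphi(0)=\varphi'(0)=0,\quad \varphi''(0)=2.$$

Put $W=Z\cap H^\perp$, and choose $M$ such that $M\|w\|e\pm w\in P$ for all $w\in W$.

(i) At the point $(ra,r^2y,r^3b)-Mr^4\|w\|e$, the difference between the two sides of the inequality describing $P\cap H$ is $r^3(b-y^2/a)+o(r^3)$, uniformly on $C$. So this point belongs to $P$ for small $r$. Now add $r^4(M\|w\|e+w)\in P$.

(ii) If $\Delta_r(a,y,b,w)\in P$, then $(ra,r^2y,r^3b)+Mr^4\|w\|e\in P\cap H$. For small $|t|$, the tangent functional

$$(a,y,b)\mapsto b-\varphi'(t)y+\big(t\varphi'(t)-\varphi(t)\big)a$$

is nonnegative on $P\cap H$. Apply it with $t=r_jp$, divide by $r_j^3$, and pass to the limit. □

For $x\in X$ put $u:=\langle x,e_0\rangle$, $q:=-\Pi_Z(x)$ and $r:=\langle q,e_1\rangle$. When $r\ne0$, define $z=(z_1,z_2)\in\mathbb R^2$ and $\omega\in W$ by

$$q=\Delta_r(1,\eta,\beta,\omega),\qquad \eta=3+z_2,\qquad \beta=\tfrac13\big(4\eta^2+\tfrac12-z_1\big).\tag{4.1}$$

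Then $r^4z$ and $r^4\omega$ are polynomial functions of $x$. For $z=(\cos\sigma,\sin\sigma)$ we write $\eta(\sigma)$ and $\beta(\sigma)$, and we set

$$\Theta_p(\theta,\sigma):=e^{-3\theta}\beta(\sigma)-2pe^{-2\theta}\eta(\sigma)+p^2e^{-\theta}.$$

We call a triple $(\theta,\sigma,\sigma')$ *admissible* if $\theta\ge0$ and $\Theta_p(\theta,\sigma')\le\Theta_p(0,\sigma)$ for all $p\in\mathbb R$. This is the limiting constraint on a move from $(r,\sigma)$ to $(e^{-\theta}r,\sigma')$.

**Lemma 4.2.** *If $\cos\bar\sigma>\frac12$, then for all sufficiently small $c\in(0,1)$, every admissible triple with $\theta\le c$ and $\sigma,\sigma'\in[\bar\sigma-c,\bar\sigma+c]$ satisfies $\sigma'-\sigma\ge c\theta$.*

*Proof.* Take $p=2\eta(\bar\sigma)$. At $(0,\bar\sigma)$ we have

$$\partial_\theta\Theta_p=\cos\bar\sigma-\tfrac12>0,\qquad \partial_\sigma\Theta_p=\tfrac13\big(\sin\bar\sigma-4\eta(\bar\sigma)\cos\bar\sigma\big)<0.$$

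For small $c$, the mean value theorem gives $0\ge A\theta-A'(\sigma'-\sigma)$, where $A$ and $A'$ lie between positive constants independent of $c$. The assertion follows. □

From now on, $c\in(0,1)$ is a constant for which Lemma 4.2 holds at both $\bar\sigma=\pi/6$ and $\bar\sigma=-\pi/6$.

**Lemma 4.3.** *There exist an even integer $N\ge30$ and a nonnegative polynomial $R(u,z)$, of degree at most $N/4$ in $z$ and positive when $|u|\le1$ and $\|z\|=1$, such that*

$$\Psi(u,\sigma):=\log R(u,\cos\sigma,\sin\sigma)\qquad(|u|\le1)$$

*has the following properties:*

(i) $\Psi_u(1,\sigma)>0$ *and* $\Psi_u(-1,\sigma)<0$ *for all* $\sigma$;

(ii) $\Psi_\sigma<0$ *whenever* $\cos\sigma\le\frac12$;

(iii) $\Psi_u\ne0$ *whenever* $\Psi_\sigma\ge4N$;

(iv) *for every $u\in[-1,1]$ there is $\sigma$, within $c/2$ of $\pi/6$ or of $-\pi/6$, such that $\Psi_\sigma(u,\sigma)>N/c$.*

*Proof.* Let $\gamma(u)=\frac{c^2}8\big(1+(1+u)^{2l}\big)$, where $l$ is so large that $\gamma\ge1$ on $[\frac12,1]$. Note that $\gamma\le c^2/4$ on $[-1,0]$. Put

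$$z^\pm=(\cos\tfrac\pi6,\pm\sin\tfrac\pi6),\qquad A_\pm(u,z)=N^2\|z-z^\pm\|^2+\gamma(\pm u).$$

On the cylinder $|u|\le1$, $\|z\|=1$, the derivatives $\partial_u\log A_\pm$ are bounded independently of $N$, and

$$|\partial_\sigma\log A_\pm|\le\frac{2N^2\|z-z^\pm\|}{A_\pm}\le\min\Big\{\frac2{\|z-z^\pm\|},\ \frac N{\sqrt{\gamma(\pm u)}}\Big\}.\tag{4.2}$$

By the Weierstrass theorem, there is a trigonometric polynomial $\chi\ge2$ with $\chi'\le-5$ on the arc $\cos\sigma\le\frac12$. Let $G(u,z)$ be a polynomial which on the cylinder equals the positive function

$$u^2-\tfrac32u\sin3\sigma+\chi(\sigma).$$

Then $\pm G_u\ge\frac12$ at $u=\pm1$, and $G_\sigma\le-\frac12$ when $\cos\sigma\le\frac12$. Moreover, $|G_u|\ge\frac14$ on the two subsets

$$E_\pm:=\{\pm u\le\tfrac12,\ |\sigma\mp\tfrac\pi6|\le\tfrac\pi{18}\}$$

of the cylinder. Put $R=G^\mu A_+A_-$. By the preceding bounds, we can fix an even integer $\mu$, independent of $N$, such that (i) and (ii) hold and $\Psi_u\ne0$ on $E_+\cup E_-$. The degree of $R$ does not depend on $N$.

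Now let $N\to\infty$. Outside $E_+\cup E_-$, for each sign, either $z$ stays away from $z^\pm$ or $\gamma(\pm u)\ge1$. By (4.2), $\Psi_\sigma\le2N+O(1)$ there, which gives (iii).

If $u\le0$, take $\sigma=\pi/6+\sqrt{\gamma(u)}/N$. Then, uniformly in $u$,

$$\partial_\sigma\log A_+=(1+o(1))\frac N{\sqrt{\gamma(u)}}\ge(2+o(1))\frac Nc,$$

while the other two factors contribute $O(1)$ to $\Psi_\sigma$. If $u\ge0$, use $A_-$ and $\sigma=-\pi/6+\sqrt{\gamma(-u)}/N$. This gives (iv), so every sufficiently large even $N$ is suitable. □

**Theorem 4.4.** *Let $K$ be definable in an o-minimal structure and neither pointed nor polyhedral. There is a polynomial $f\ge0$ on $X$ with the following property. For every $\lambda>0$ there is a nonempty open set $U$ such that all directional proximal sequences for $f$, all sequences (2.2), and all solutions of (2.3) that start in $U$ are bounded and do not converge.*

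*Proof.* With $N$ and $R$ as in Lemma 4.3, define

$$f:=g+h,\qquad g:=r^NR(u,z),\qquad h:=r^{20}\delta^2,\qquad \delta:=\big((\|z\|^2-1)^2+\|\omega\|^2\big)^{1/2}.\tag{4.3}$$

Both $g$ and $h$ extend to nonnegative polynomials on $X$. Put $\rho:=\langle e^*,q\rangle/\langle e^*,e_1\rangle$ and

$$U:=\{x\mid 0<r<2\varepsilon,\ \rho<\varepsilon,\ |u|<1,\ h<r^{N+1}\}.$$

This set is open and nonempty. Below, the positive constants $c_j$ and the constants in $O(\cdot)$ are independent of $x\in U$ and of $\varepsilon$, which will be decreased finitely many times.

On $U$ we have $\delta^2<r^{N-19}$. Writing $\sigma$ for the polar angle of $z$, we obtain

$$\rho=r(1+O(r)),\qquad f=g(1+O(r))=r^Ne^{\Psi(u,\sigma)}(1+O(r)).\tag{4.4}$$

We abbreviate $D(x):=\Pi_K(-\nabla f(x))$ and $s(x):=\|D(x)\|$. Note that $D(x)\in\mathbb Re_0+P$ and $\langle D(x),e_0\rangle=-\partial_uf(x)$.

*Step 1: one iteration.* Let $x\in U$. Denote by $x^+$ a successor of $x$ under (2.1) or (2.2), or its image under the flow at time $\lambda$, and put $d=x^+-x$.

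On $B(x,r^6)$ the coordinate $r$ changes by a factor $1+O(r^5)$, and $(u,z,\omega)$ changes by $O(r^2)$. By (4.1), each differentiation with respect to $x$ costs at most a factor $O(r^{-4})$. On this ball, therefore,

$$\|\nabla f\|=O(r^{16}),\qquad \|\nabla^2f\|=O(r^{12}),\qquad \|\nabla g\|=O(r^{N-4}).\tag{4.5}$$

In particular, $D$ is $O(r^{12})$-Lipschitz there. We claim that

$$d\in\lambda\operatorname{conv}\{D(x')\mid\|x'-x\|\le2\lambda s(x)\}.\tag{4.6}$$

This is obvious for (2.2), and for the flow it follows from the Lipschitz bound. For (2.1), the inequality $f\ge0$ gives $\|d\|^2\le2\lambda f(x)=O(r^N)$, so $x^+\in B(x,r^6)$. The optimality condition is $d=\lambda D(x^+)$, and the Lipschitz bound then gives $\|d\|\le2\lambda s(x)$.

For $x'$ as in (4.6), both $D(x')-D(x)$ and $\nabla f(x')-\nabla f(x)$ are $O(r^{12})s(x)$. Since $\langle\nabla f(x'),D(x')\rangle=-s(x')^2$ by (1.1), we get

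$$\langle\nabla f(x),D(x')\rangle=-s(x)^2(1+O(r^{12})).$$

Taylor's formula now yields

$$\|d\|=\lambda s(x)(1+O(r))=O(r^{16}),\qquad f(x)-f(x^+)=s(x)\|d\|(1+O(r)).\tag{4.7}$$

*Step 2: lower bounds for the slope.* Consider the curve in $x+Z$ with coordinates $(re^{-t},z+t\dot z,\omega+t\dot\omega)$, where $\dot z$ and $\dot\omega$ are bounded. Its velocity at $t=0$ is

$$v=\Delta_r(1,\,2\eta-\dot\eta,\,3\beta-\dot\beta,\,4\omega-\dot\omega),\qquad \|v\|=r(1+O(r)).$$

By (4.1),

$$3\beta-\dot\beta-(2\eta-\dot\eta)^2=\tfrac12-z_1+\tfrac13\dot z_1+\tfrac43\eta\dot z_2-\dot z_2^2.$$

Put $z^\perp=(-z_2,z_1)$. For $\|z\|=1$ and $\dot z=\frac14z^\perp$, this expression equals

$$\tfrac12-\tfrac1{12}z_2+\tfrac13z_1z_2-\tfrac1{16}z_1^2\ge\tfrac3{16}.$$

Lemma 4.1(i) thus provides $c_1$ such that $v\in P$ whenever $x\in U$, $\|\dot z-\frac14z^\perp\|\le c_1$ and $\|\dot\omega\|\le c_1$. For all such $v$ we have $s(x)\|v\|\ge-\langle\nabla f(x),v\rangle$.

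First take $\dot z=\frac14z^\perp$ and $\dot\omega=0$. Then $\langle\nabla h,v\rangle=-20h\le0$ and $\langle\nabla g,v\rangle=-g\,(N-\frac14\Psi_\sigma+O(r))$. Hence

$$\frac{r\,s(x)}{f(x)}\ge N-\tfrac14\Psi_\sigma(u,\sigma)+O(r).\tag{4.8}$$

We also have $s(x)\ge|\partial_uf|=g\,(|\Psi_u|+O(r))$. By Lemma 4.3(iii) and compactness of the cylinder, these two bounds give

$$s(x)\ge c_2r^N\qquad(x\in U).\tag{4.9}$$

Next suppose that $h\ge\frac12r^{N+1}$, and take

$$\dot z=\tfrac14z^\perp-c_1\frac{\|z\|^2-1}{\delta}\,\frac z{2\|z\|^2},\qquad \dot\omega=-c_1\frac\omega\delta.$$

Then $\dot\delta=-c_1$, so $-\langle\nabla h,v\rangle\ge2c_1r^{20}\delta\ge c_1r^{(N+21)/2}$, whereas $\langle\nabla g,v\rangle=O(r^N)$. Since $N\ge30$,

$$s(x)\ge c_3r^{(N+19)/2}\ge c_3r^{N-5}\qquad\text{if }h\ge\tfrac12r^{N+1}.\tag{4.10}$$

*Step 3: invariance of $U$.* By (4.5), the increment of $h-r^{N+1}=f-g-r^{N+1}$ from $x$ to $x^+$ is

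$$f(x^+)-f(x)+O(r^{N-4})\|d\|.$$

If $h\ge\frac12r^{N+1}$, this is nonpositive by (4.7) and (4.10). If $h<\frac12r^{N+1}$, it is at most $O(r^{N+12})$. In both cases the inequality $h<r^{N+1}$ persists.

By (4.6), $q$ changes by an element of $-P$, so $\rho$ does not increase. The bounds $0<r<2\varepsilon$ persist by (4.4) and (4.7). Finally, Lemma 4.3(i) gives $c_4$ such that $u\,\partial_uf>0$ on $B(x,r^6)$ whenever $|u|\ge1-c_4$. In that case $|u|$ does not increase, by (4.6). Otherwise the step is too short for $|u|$ to reach $1$. Thus $x^+\in U$.

Let $(x_k)$ be any of the sequences under consideration, with $x_k=x(k\lambda)$ in the case of the flow. It stays in $U$, and its component orthogonal to $\mathbb Re_0+Z$ is constant. Hence it is bounded, and so is the solution of (2.3). By (4.7), $\sum s(x_k)^2<\infty$, and (4.9) gives $r_k\to0$.

*Step 4: the iterates wind around the circle.* Suppose, for a contradiction, that $u_k\to\bar u\in[-1,1]$. Put $\psi:=\Psi(\bar u,\cdot)$ and $t_k:=-\log r_k\to\infty$. By (4.7), $t_{k+1}-t_k\to0$, and we can choose the angles $\sigma_k\in\mathbb R$ so that $\sigma_{k+1}-\sigma_k\to0$. From (4.4) and the monotonicity of $\rho$,

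$$\log f(x_k)=-Nt_k+\psi(\sigma_k)+o(1),\qquad \inf_{k\ge j}(t_k-t_j)\to0\ \text{ as }j\to\infty.\tag{4.11}$$

For $k\ge j$, the cone $P$ contains

$$q_j-q_k=\Delta_{r_j}\big[(1,\eta_j,\beta_j,\omega_j)-\Delta_{r_k/r_j}(1,\eta_k,\beta_k,\omega_k)\big].$$

Lemma 4.1(ii) therefore gives the following fact.

(A) *Every finite limit of triples $(t_k-t_j,\sigma_j,\sigma_k)$, with $k\ge j\to\infty$ and angles taken modulo $2\pi$, is admissible.*

We claim that $\sup_k\sigma_k=+\infty$. Otherwise there are indices $j_i\to\infty$ such that

$$\sup_{k\ge j_i}\sigma_k-\sigma_{j_i}\to0,\tag{4.12}$$

and we may assume that $\sigma_{j_i}\to\bar\sigma$ modulo $2\pi$.

Suppose first that $\cos\bar\sigma>\frac12$, and let $\bar c$ be a constant given by Lemma 4.2 at $\bar\sigma$. Let $k_i$ be the first index $k>j_i$ with $t_k-t_{j_i}\ge\bar c$ or $|\sigma_k-\sigma_{j_i}|\ge\bar c$. Along a subsequence, (A) gives an admissible triple $(\theta,\bar\sigma,\bar\sigma+\alpha)$, where $\alpha=\lim(\sigma_{k_i}-\sigma_{j_i})$ and $\max\{\theta,|\alpha|\}=\bar c$. By Lemma 4.2, $\alpha\ge\bar c\theta$. Hence $\alpha>0$, contrary to (4.12).

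Suppose next that $\cos\bar\sigma\le\frac12$. By Lemma 4.3(ii), there are $\alpha,\kappa>0$ such that $\psi'\le-8\kappa$ on $[\bar\sigma-2\alpha,\bar\sigma+2\alpha]$. Let $i$ be large, and let $k\ge j_i$ satisfy $|\sigma_k-\sigma_{j_i}|<\alpha$. Using (4.7), (4.8) and $\|d_k\|\ge|r_{k+1}-r_k|$, we get

$$\log f(x_k)-\log f(x_{k+1})\ge\big(N+2\kappa-o(1)\big)\frac{\|d_k\|}{r_k}\ge(N+\kappa)(t_{k+1}-t_k).$$

Summing and using (4.11), we obtain

$$\psi(\sigma_k)\le\psi(\bar\sigma)-\kappa(t_k-t_{j_i})+o(1)$$

up to and including the first index $k_i>j_i$ with $|\sigma_{k_i}-\sigma_{j_i}|\ge\alpha$. Here $o(1)$ tends to zero as $i\to\infty$, uniformly in $k$. The index $k_i$ exists because $\psi$ is bounded and $t_k\to\infty$. By (4.12), $\sigma_{k_i}-\sigma_{j_i}\to-\alpha$. Thus $\psi(\bar\sigma-\alpha)\le\psi(\bar\sigma)$, which contradicts $\psi'<0$. The claim is proved.

*Step 5: a barrier prevents the winding.* By Lemma 4.3(iv), there are $\sigma'$ within $c/2$ of $\pi/6$ or $-\pi/6$, and $\alpha\in(0,c^2/2)$, such that

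$$\psi(\sigma'+\alpha)-\psi(\sigma')>N\alpha/c.\tag{4.13}$$

For large integers $i$, let $k_i$ be the first index with $\sigma_{k_i}\ge2\pi i+\sigma'+\alpha$, and let $j_i$ be the last earlier index with $\sigma_{j_i}\le2\pi i+\sigma'$. Then $j_i\to\infty$ and, modulo $2\pi$, $\sigma_{j_i}\to\sigma'$ and $\sigma_{k_i}\to\sigma'+\alpha$.

We have $t_{k_i}-t_{j_i}<c$ for large $i$. Otherwise, by stopping at the first $k>j_i$ with $t_k-t_{j_i}\ge c$, we would obtain from (A) an admissible triple $(c,\sigma',\sigma'+\alpha')$ with $0\le\alpha'\le\alpha<c^2$, contrary to Lemma 4.2.

Along a subsequence, therefore, $t_{k_i}-t_{j_i}\to\theta\in[0,c]$. By (A) and Lemma 4.2, $\theta\le\alpha/c$. Since $f(x_{k_i})\le f(x_{j_i})$, relation (4.11) gives

$$\psi(\sigma'+\alpha)-\psi(\sigma')\le N\theta\le N\alpha/c.$$

This contradicts (4.13). Hence $(u_k)$ does not converge. □

We can now state the main result.

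**Theorem 4.5.** *Let $K=\operatorname{cone}L\subset\mathbb R^n$ be a closed convex cone that is semialgebraic or, more generally, definable in an o-minimal structure. Fix $\lambda>0$. The following assertions are equivalent.*

(i) *The cone $K$ is pointed or polyhedral.*

(ii) *For every $m$ and all lower semicontinuous tame functions $f_1,\dots,f_m$, every bounded directional proximal sequence has finite length.*

(iii) *For every nonnegative scalar polynomial $f$, every bounded directional proximal sequence converges.*

(iv) *For every real analytic $f$, every bounded solution of (2.3) converges.*

*When they hold, the limit in (ii) is an $(\varepsilon,\varepsilon^2/(2\lambda),\mathbf 1)$-approximate Pareto directional minimum for every $\varepsilon>0$.*

*Proof.* If $K$ is polyhedral, (ii) and (iv) follow from Theorem 3.2. If $K$ is pointed, they follow from Proposition 2.2(iii) and from $\|\dot x\|\le\langle e^*,\dot x\rangle$, respectively. Clearly (ii) implies (iii), and by Theorem 4.4 each of (iii) and (iv) implies (i). The last assertion is Proposition 2.2(ii). □

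**Example 4.6.** Let $X=\mathbb R^4$ and

$$K=\mathbb R\times\{(a,y,b)\mid a\ge0,\ b\ge0,\ ab\ge y^2\}.$$

Here one variable is free, and a symmetric $2\times2$ matrix may only increase in the semidefinite order. Lemma 4.1 holds in the given coordinates, with $\varphi(t)=t^2$ and $W=\{0\}$. Thus (4.3) is a polynomial of four variables with bounded nonconvergent directional proximal sequences. Dimension four is the smallest possible, because every nonpointed closed convex cone in $\mathbb R^3$ is polyhedral.

For $K=\mathbb R\times\mathbb R_+^3$, all bounded directional proximal sequences of polynomials converge. Nevertheless, Theorem 2.3 gives a bounded nonconvergent sequence (2.6) for an affine monotone operator.

## 5. Concluding remarks

Convergence of bounded sequences can fail only when reversible and irreversible directions are both present. In that case convex objectives tolerate any closed convex cone, tame objectives tolerate exactly the polyhedral cones among the definable ones, and monotone operators tolerate a single irreversible coordinate.

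Boundedness is a hypothesis in all our convergence results. We have not treated infinite dimensions, nonconvex cones of directions, or nonpolyhedral ordering cones on the image space. Definability of $K$ enters Theorem 4.4 only through the curved section found in Lemma 4.1, and we do not know the exact criterion for cones that have no such section. Finally, the polynomial (4.3) has large degree, and it would be interesting to find the least degree for which convergence can fail.
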